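\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Averaging on any Connected Graph is Stable under\\ Small Tie-by-Tie Increases in Peer Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study opinion dynamics on an undirected weighted graph when the peer pressure on each tie follows its own schedule. Suppose the relative pressure on every tie has total variation at most $\eps$, for example because it increases by a factor of at most $1+\eps$. We prove that if $\eps$ is below an absolute constant, then the product of the averaging matrices stays within $C\eps$ of the corresponding power of the static matrix, at all times, in the degree-weighted $\ell^2$ operator norm. The constants do not depend on the graph. On a connected non-bipartite graph, averaging therefore reaches consensus at a rate comparable to the static one, and the agents' influences are within $\chi^2$-distance $C\eps^2$ of their static values. Stability extends to agents with innate beliefs, under any common pressure schedule, when stubbornness is comparable to degree. It also gives transience of random walk on lattices of dimension at least three under decreasing conductances of small contrast, a case of a conjecture of Amir, Benjamini, Gurel-Gurevich and Kozma. Smallness cannot be dropped: a large bounded increase can give almost all influence to one agent in arbitrarily large graphs of bounded degree.
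\end{abstract}

\maketitle

\section{Introduction}
In the model of DeGroot \cite{DeGroot}, agents repeatedly average the opinions of their neighbors. Friedkin and Johnsen \cite{FJ} added innate beliefs. Semonsen, Griffin, Squicciarini and Rajtmajer \cite{SGSR} then let the pressure to agree increase with time. They found that opinions approach the stubbornness-weighted average of the innate beliefs, a conclusion that needs a restriction on the growth of the pressure \cite{Griffin}. The appeal of this picture is its indifference to the network: rising pressure gives no agent more than her share of the outcome.

In \cite{SGSR} all ties tighten at the same moment and by the same factor. If they tighten at different moments, the averaging matrices no longer commute and no longer share an invariant measure. An agent whose ties are strengthened just after she has heard an opinion amplifies that opinion, and the next agent can amplify it again. This raises a control problem of the kind proposed in \cite{SGSR}: can timing alone decide whose opinion prevails? In the language of Golub and Jackson \cite{GJ}, a large crowd is \textit{wise} when no single agent keeps a fixed share of the consensus. We ask whether a wise crowd stays wise.

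Earlier work controls such products in three situations.
The first is that degrees are constant in time. Olshevsky and Tsitsiklis \cite{OT} prove polynomial consensus time in this case, and show that fluctuating degrees can make it exponential.
The second is that the total change is small when one takes the worst agent \textit{at each step} and then sums over time, as in the perturbative results of \cite{DHZ}. If each of $n$ agents changes once, by $\eps$, at her own time, that sum is of order $n\eps$.
The third is that weights increase along the associated random walk \cite{DHMP,DHZ,Moumeni}. The walk traces an opinion back to its source, so this case describes ties that \textit{weaken}.
Outside these situations, control of the evolving measure is usually a hypothesis, called stability by Saloff-Coste and Z\'u\~niga \cite{SZ}. Increasing pressure corresponds to a walk among decreasing conductances. For such walks, Li and Park \cite{LP} recently showed that the monotonicity conjecture of Amir, Benjamini, Gurel-Gurevich and Kozma \cite{ABGK} can fail on general networks.

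In this paper we sum over time first and take the worst tie afterwards. Call the resulting quantity $\eps$. For $\eps$ below an absolute constant we show:
\begin{enumerate}
\item On every finite undirected graph, the product of the averaging matrices stays within $C\eps$ of the static power in the degree-weighted $\ell^2$ operator norm (Theorem \ref{thm:main}).
\item If stubbornness is comparable to degree, opinions track those of the model of \cite{SGSR} at all times, for any common pressure schedule (Theorem \ref{thm:stubborn}).
\item On a connected non-bipartite graph, averaging reaches consensus at a rate comparable to the static one, and a wise crowd stays wise (Theorem \ref{thm:rate}).
\item On an infinite graph whose heat kernel decays like $k^{-\nu/2}$ with $\nu>2$, the walk in the changing environment is transient (Theorem \ref{thm:transient}).
\end{enumerate}
We also show that wisdom can fail on graphs of bounded degree when $\eps$ is a large constant (Theorem \ref{thm:dictator}). The first three results use no volume growth, isoperimetric or Harnack hypothesis. To our knowledge, no estimate of this kind that is uniform over all graphs was known for any fixed $\eps>0$.

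The proof measures regularity in time, one tie at a time. Multiplication by a step function is bounded on the Sobolev space $H^s$ only for $|s|<1/2$. The energy method puts half a time derivative on both the solution and the test function, which is exactly the excluded case. We put three quarters of a derivative on the solution and one quarter on the test function. Fractional time derivatives are a classical tool for parabolic equations \cite{Kaplan}, and Auscher and Egert \cite{AE} used time regularity of the coefficients at each point of space to prove maximal regularity. Here the coefficient of the time derivative jumps as well, and the estimate has to hold over unbounded times. For the latter we combine a conservation law with Stein's maximal theorem \cite{Stein}.

Section \ref{sec:model} sets up the model and Section \ref{sec:stability} proves stability. Section \ref{sec:rate} treats the convergence rate and the consensus value. Section \ref{sec:large} shows what large increases can do. Section \ref{sec:walk} gives the application to random walks, and Section \ref{sec:conclusion} lists open questions.

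\section{Problem Statement and Model}\label{sec:model}
Let $G$ be a connected graph on $\{1,\dots,n\}$ with weights $w_{ij}=w_{ji}\ge0$. Loops are allowed but not required. Put $d_i=\sum_jw_{ij}>0$ and $\pi_i=d_i/\sum_jd_j$. Agent $i$ has an innate belief $x_i^+$ and a stubbornness $s_i\ge0$.

At step $k$ the pressure on the tie $ij$ is $\rho^{(k)}b_{ij}^{(k)}$. Here $\rho^{(k)}>0$ is the common pressure, and $b_{ij}^{(k)}=b_{ji}^{(k)}>0$ is the \textit{tie factor}, with $b_{ij}^{(0)}=1$. Starting from $x^{(0)}=x^+$, Agent $i$ minimizes the stress
\begin{displaymath}
s_i\big(x_i^{(k)}-x_i^+\big)^2+\rho^{(k)}\sum_jw_{ij}b_{ij}^{(k)}\big(x_i^{(k)}-x_j^{(k-1)}\big)^2 .
\end{displaymath}
The model of \cite{SGSR} is the case $b\equiv1$. Define
\begin{displaymath}
a_i^{(k)}=\frac1{d_i}\sum_jw_{ij}b_{ij}^{(k)},\qquad
(\bP_k)_{ij}=\frac{w_{ij}b_{ij}^{(k)}}{d_ia_i^{(k)}},\qquad
\kappa_i^{(k)}=\frac{s_i}{s_i+\rho^{(k)}d_ia_i^{(k)}} .
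\end{displaymath}
Products, absolute values and suprema of vectors are taken entrywise. The update rule is
\begin{equation}
x^{(k)}=\kappa^{(k)}x^++\big(1-\kappa^{(k)}\big)\bP_kx^{(k-1)} .
\label{eqn:update}
\end{equation}
We write $\bP=\bP_0$ and $\bT_{k,l}=\bP_k\cdots\bP_{l+1}$, with $\bT_{l,l}=\bI$. When all $s_i=0$ we have $x^{(k)}=\bT_{k,0}x^{(0)}$, and we speak of \textit{pure averaging}.

The \textit{variation} of the tie factors is
\begin{equation}
\eps=\max_{i,j}\sum_{k\ge1}\big|b_{ij}^{(k)}-b_{ij}^{(k-1)}\big| .
\label{eqn:variation}
\end{equation}
If each factor is nondecreasing and at most $M$, then $\eps\le M-1$, whatever the timing. Each sequence $a_i^{(k)}$ also starts at $1$ and has variation at most $\eps$.

We use the inner product $\langle f,g\rangle=\sum_id_if_ig_i$. Its norm and the associated operator norm are written $\|\cdot\|$. The matrix $\bP$ is self-adjoint with spectrum in $[-1,1]$. The letter $C$ denotes an absolute constant that may change from line to line.

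\section{Stability}\label{sec:stability}
Throughout this section $\eps\le\eps_0$, where $\eps_0\le1/2$ is an absolute constant that we decrease finitely many times. We first bound the motion of opinions over one window of time. We then combine dyadic windows to obtain a bound for all times.

\begin{lemma}[Stein \cite{Stein}, Rota \cite{Rota}]\label{lem:stein}
Let $\mathcal Mf=\sup_{m\ge0}\bP^m|f|$. Then $\|\mathcal Mf\|\le C\|f\|$. \hfill\qed
\end{lemma}

The cited theorem concerns the even powers of a self-adjoint Markov operator. Applying it to $|f|$ and to $\bP|f|$ gives the form above.

For a finitely supported real sequence $u=(u^{(k)})_{k\in\mathbb Z}$, define
\begin{displaymath}
\hat u(\xi)=\sum_ku^{(k)}e^{-\ii k\xi},\qquad
|u|_\alpha^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat u(\xi)|^2|\sin\xi|^\alpha\,d\xi,\qquad
[u]=\sum_k\big|u^{(k)}-u^{(k-1)}\big| .
\end{displaymath}
These quantities are invariant under shifts. The weight treats $\xi=\pi$ like $\xi=0$, which allows for eigenvalues of $\bP$ near $-1$.

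\begin{lemma}\label{lem:seq}
Let $u,v,\beta$ be finitely supported sequences. Then:
\begin{enumerate}
\item[(a)] $|\sum_ku^{(k)}v^{(k)}|\le|u|_{1/2}|v|_{-1/2}$.
\item[(b)] $|\beta u|_{1/2}\le C[\beta]\,|u|_{1/2}$.
\item[(c)] $\sup|u|\le C|u|_{1/2}$.
\item[(d)] $|u^{(k+2m)}-u^{(k)}|\le Cm^{1/4}|u|_{3/2}$ for all $k$ and all $m\ge1$.
\item[(e)] If $u$ vanishes outside an interval of $N$ integers, then $|u|_{-1/2}\le CN^{3/4}\sup|u|$. If $u$ also has period two within that interval, then $|u|_{1/2}\le CN^{1/4}\sup|u|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Parseval's identity and Cauchy--Schwarz.

Part (b) is Stechkin's classical argument. Write $\beta=\sum_l(\beta^{(l)}-\beta^{(l-1)})1_{[l,\infty)}$. Up to a shift, multiplication by $1_{[l,\infty)}$ acts on $\hat u$ as the Riesz projection. That projection is bounded on $L^2$ of the circle with any $A_2$ weight \cite{HMW}, and $|\sin\xi|^{1/2}$ is such a weight.

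Parts (c) and (d) follow from Fourier inversion and Cauchy--Schwarz. For (c), the function $|\sin\xi|^{-1/2}$ is integrable. For (d), the bound $|\sin m\xi|\le\min(1,m|\sin\xi|)$ gives $\int\sin^2(m\xi)|\sin\xi|^{-3/2}d\xi\le Cm^{1/2}$.

For (e), assume $\sup|u|=1$. Use $|\hat u|\le N$ where $|\sin\xi|\le1/N$, and Parseval's identity elsewhere. This gives $|u|_{-1/2}^2\le CN^{3/2}$. In the periodic case, summing two geometric series gives $|\hat u|\le2\min(N,1/|\sin\xi|)$, so $|u|_{1/2}^2\le CN^{1/2}$.
\end{proof}

An \textit{array} $z=(z_i^{(k)})$ assigns a real sequence $z_i$ to each agent. Its gradient compares an agent with a neighbor one step earlier:
\begin{displaymath}
(\nabla z)_{ij}^{(k)}=z_i^{(k)}-z_j^{(k-1)} .
\end{displaymath}
Sums over $i,j$ run over ordered pairs. For finitely supported arrays, set
\begin{align*}
X(z)^2&=\sum_{i,j}w_{ij}|(\nabla z)_{ij}|_{1/2}^2+\sum_id_i|z_i|_{3/2}^2,\\
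Y(\phi)^2&=\sum_{i,j}w_{ij}|(\nabla\phi)_{ij}|_{-1/2}^2+\sum_id_i|\phi_i|_{1/2}^2 .
\end{align*}
Given sequences $\beta_{ij}=\beta_{ji}$, define
\begin{displaymath}
B_\beta(z,\phi)=\sum_k\sum_{i,j}w_{ij}\beta_{ij}^{(k)}(\nabla z)_{ij}^{(k)}\phi_i^{(k)}
\end{displaymath}
whenever $\beta$ or $\phi$ is finitely supported. For $\beta\equiv1$ this is $B_1(z,\phi)=\sum_k\langle z^{(k)}-\bP z^{(k-1)},\phi^{(k)}\rangle$.

\begin{lemma}\label{lem:infsup}
For every finitely supported array $z$,
\begin{displaymath}
X(z)\le9\sup\{B_1(z,\phi):\phi\text{ finitely supported},\ Y(\phi)\le1\}.
\end{displaymath}
\end{lemma}

\begin{proof}
Expand $z$ and $\phi$ in a real orthonormal eigenbasis of $\bP$. Index the coefficients by the eigenvalues $\lambda$, counted with multiplicity. By symmetry of $w$,
\begin{displaymath}
\sum_{i,j}w_{ij}|\hat z_i-e^{-\ii\xi}\hat z_j|^2=2\sum_\lambda(1-\lambda\cos\xi)|\hat z_\lambda|^2 .
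\end{displaymath}
Put $m_\lambda=2(1-\lambda\cos\xi)+|\sin\xi|$ and $q_\lambda=1-\lambda e^{-\ii\xi}$. With integrals taken against $d\xi/2\pi$,
\begin{displaymath}
X(z)^2=\sum_\lambda\int m_\lambda|\hat z_\lambda|^2|\sin\xi|^{1/2},\quad
Y(\phi)^2=\sum_\lambda\int m_\lambda|\hat\phi_\lambda|^2|\sin\xi|^{-1/2},\quad
B_1(z,\phi)=\sum_\lambda\int q_\lambda\hat z_\lambda\overline{\hat\phi_\lambda} .
\end{displaymath}
We have $|q_\lambda|\ge1-\lambda\cos\xi$ and $|q_\lambda|=|e^{\ii\xi}-\lambda|\ge|\sin\xi|$. Also $|q_\lambda|\le|\mathrm{Re}\,q_\lambda|+|\mathrm{Im}\,q_\lambda|$. Hence $m_\lambda/3\le|q_\lambda|\le m_\lambda$.

The choice $\hat\phi_\lambda=(q_\lambda/m_\lambda)|\sin\xi|^{1/2}\hat z_\lambda$ gives $Y(\phi)\le X(z)$ and $B_1(z,\phi)\ge X(z)^2/9$. This function extends continuously to the circle, and its value at $-\xi$ is the conjugate of its value at $\xi$. Its Fej\'er means therefore define real finitely supported arrays. They converge uniformly on the Fourier side, so $Y$ and $B_1$ converge as well.
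\end{proof}

The next lemma treats each tie separately, which is why the timing of different ties plays no role. Write $[\beta]=\max_{i,j}[\beta_{ij}]$.

\begin{lemma}\label{lem:form}
Let the sequences $\beta_{ij}=\beta_{ji}$ vanish outside an interval $I$ of $N$ integers. For all arrays $z$ and $\phi$,
\begin{multline}
2B_\beta(z,\phi)=\sum_{i,j}w_{ij}\sum_k\Big\{-\beta_{ij}^{(k)}(\nabla z)_{ij}^{(k)}(\nabla\phi)_{ji}^{(k+1)}\\
+\big(\beta_{ij}^{(k)}-\beta_{ij}^{(k+1)}\big)(\nabla z)_{ij}^{(k)}\phi_j^{(k+1)}
+\beta_{ij}^{(k+1)}\big(z_j^{(k+1)}-z_j^{(k-1)}\big)\phi_j^{(k+1)}\Big\}.
\label{eqn:three}
\end{multline}
If $z$ and $\phi$ are finitely supported and the array $p$ has period two, then
\begin{align}
|B_\beta(z,\phi)|&\le C[\beta]\,X(z)\,Y(\phi),\label{eqn:formz}\\
|B_\beta(p,\phi)|&\le C[\beta]\,N^{1/4}\delta\,Y(\phi),\label{eqn:formp}
\end{align}
where $\delta^2=\sum_{i,j}w_{ij}\big((\nabla p)_{ij}^{(k)}\big)^2$, which does not depend on $k$.
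\end{lemma}

\begin{proof}
Take two copies of $B_\beta(z,\phi)$. In the second, exchange $i$ and $j$, replace $k$ by $k+1$, and substitute
\begin{displaymath}
(\nabla z)_{ji}^{(k+1)}=\big(z_j^{(k+1)}-z_j^{(k-1)}\big)-(\nabla z)_{ij}^{(k)} .
\end{displaymath}
Adding the copies gives Eq. (\ref{eqn:three}).

The sequence $k\mapsto z_j^{(k+1)}-z_j^{(k-1)}$ has $|\cdot|_{-1/2}$ norm equal to $2|z_j|_{3/2}$. By Lemma \ref{lem:seq}(a)--(c), the three sums over $k$ are thus at most $C[\beta]$ times
\begin{displaymath}
|(\nabla z)_{ij}|_{1/2}|(\nabla\phi)_{ji}|_{-1/2},\qquad
|(\nabla z)_{ij}|_{1/2}|\phi_j|_{1/2},\qquad
|z_j|_{3/2}|\phi_j|_{1/2},
\end{displaymath}
respectively. Cauchy--Schwarz with the weights $w_{ij}$ gives Eq. (\ref{eqn:formz}).

For $p$ the third term vanishes, and $(\nabla p)_{ji}^{(k+1)}=-(\nabla p)_{ij}^{(k)}$. So $\delta$ is independent of $k$, and $\sum_{i,j}w_{ij}\sup|(\nabla p)_{ij}|^2\le2\delta^2$. In the first term, replace $\nabla p$ by $1_I\nabla p$ and use Lemma \ref{lem:seq}(a), (b) and (e). In the second term, use Lemma \ref{lem:seq}(c) for $\phi_j$. This gives Eq. (\ref{eqn:formp}).
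\end{proof}

For the next two lemmas, let $x^{(k)}=\bT_{k,0}x^{(0)}$. Equivalently,
\begin{equation}
\sum_jw_{ij}b_{ij}^{(k)}(\nabla x)_{ij}^{(k)}=0\qquad\text{for all }i\text{ and all }k\ge1.
\label{eqn:harmonic}
\end{equation}
We measure the disagreement at step $k$ by $\delta_k^2=\sum_{i,j}w_{ij}\big((\nabla x)_{ij}^{(k)}\big)^2$.

\begin{lemma}\label{lem:window}
Let $t,N\ge1$. Let $p$ be the array of period two with $p^{(t)}=x^{(t)}$ and $p^{(t-1)}=x^{(t-1)}$. Then
\begin{align}
\Big\|\max_{t\le k\le t+N}\big|x^{(k)}-p^{(k)}\big|\Big\|&\le C\sqrt N\,\delta_t,\label{eqn:window1}\\
\big\|x^{(t+N)}-\bP^Nx^{(t)}\big\|&\le C\eps\sqrt N\,\delta_t.\label{eqn:window2}
\end{align}
\end{lemma}

\begin{proof}
Let $I=\{t+1,\dots,t+N\}$ and $\beta=(b-1)1_I$, so that $[\beta]\le3\eps$. Define $z^{(k)}=0$ for $k\le t$, then $z^{(k)}=x^{(k)}-p^{(k)}$ for $k\in I$, and $z^{(k)}=\bP z^{(k-1)}$ afterwards. This array is bounded. By Eq. (\ref{eqn:harmonic}), every finitely supported $\phi$ satisfies
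\begin{equation}
B_1(z,\phi)=-B_\beta(z,\phi)-B_\beta(p,\phi)-B_{1_I}(p,\phi).
\label{eqn:weak}
\end{equation}

To apply Lemma \ref{lem:infsup} we cut off the tail of $z$. Let $\chi^{(k)}$ equal $1$ for $k\le t+N$, fall linearly to $0$ over the next $L$ steps, and then remain $0$. We have $B_\beta(\chi z,\phi)=B_\beta(z,\phi)$ and
\begin{displaymath}
B_1(\chi z,\phi)-B_1(z,\phi)=\sum_k\big(\chi^{(k)}-\chi^{(k-1)}\big)\langle z^{(k)},\phi^{(k)}\rangle .
\end{displaymath}
By Lemma \ref{lem:seq}(a) and (e), the right side is $O(L^{-1/4})Y(\phi)$, with an implied constant independent of $L$ and $\phi$. Lemmas \ref{lem:infsup} and \ref{lem:form} now give
\begin{displaymath}
X(\chi z)\le C\eps X(\chi z)+CN^{1/4}\delta_t+o(1)\qquad\text{as }L\to\infty.
\end{displaymath}
For small $\eps_0$ it follows that $X(\chi z)\le CN^{1/4}\delta_t+o(1)$. Since $z^{(t-1)}=z^{(t)}=0$, Lemma \ref{lem:seq}(d) gives $\max_{k\in I}|z_i^{(k)}|\le CN^{1/4}|\chi z_i|_{3/2}$ for each $i$. Squaring, summing with the weights $d_i$ and letting $L\to\infty$ proves Eq. (\ref{eqn:window1}).

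Define $\tilde z$ in the same way as $z$, with $\bP^{k-t}x^{(t)}$ in place of $x^{(k)}$ on $I$. Then $B_1(\tilde z,\phi)=-B_{1_I}(p,\phi)$. Subtracting this from Eq. (\ref{eqn:weak}) leaves only the two terms containing $\beta$. The same cutoff gives
\begin{displaymath}
X(\chi(z-\tilde z))\le C\eps X(\chi z)+C\eps N^{1/4}\delta_t+o(1)\le C\eps N^{1/4}\delta_t+o(1).
\end{displaymath}
Lemma \ref{lem:seq}(d) now yields Eq. (\ref{eqn:window2}).
\end{proof}

In Eq. (\ref{eqn:window1}) the maximum is inside the norm, so each agent may be observed at a different time. We need this because her ties may be strengthened exactly when her opinion is most extreme.

\begin{lemma}\label{lem:maximal}
Let $x^*=\sup_{k\ge0}|x^{(k)}|$ and $\mathcal D=\sum_{k\ge1}\delta_k^2$. Then $\|x^*\|^2+\mathcal D\le C\|x^{(0)}\|^2$.
\end{lemma}

\begin{proof}
The vector $x^*$ is finite because each $\bP_k$ is stochastic. Expanding the square and using Eq. (\ref{eqn:harmonic}),
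\begin{displaymath}
\sum_{i,j}w_{ij}b_{ij}^{(k)}\big((\nabla x)_{ij}^{(k)}\big)^2=\big\langle a^{(k)},(x^{(k-1)})^2\big\rangle-\big\langle a^{(k)},(x^{(k)})^2\big\rangle .
\end{displaymath}
Summation over $k$ gives
\begin{equation}
(1-\eps)\mathcal D\le\|x^{(0)}\|^2+\eps\|x^*\|^2 .
\label{eqn:energy}
\end{equation}
It remains to bound $x^*$ in terms of $\mathcal D$.

\textit{A conservation law.} Let $F_j^{(k)}=d_j^{-1}\sum_iw_{ij}b_{ij}^{(k)}(\nabla x)_{ij}^{(k)}$. For $k\ge1$ the update rule gives
\begin{displaymath}
a_j^{(k+1)}x_j^{(k+1)}-a_j^{(k-1)}x_j^{(k-1)}=F_j^{(k)}+\frac1{d_j}\sum_iw_{ij}\big(b_{ij}^{(k+1)}-b_{ij}^{(k)}\big)x_i^{(k)}+\big(a_j^{(k)}-a_j^{(k-1)}\big)x_j^{(k-1)} .
\end{displaymath}
Sum over every second $k$. Using $|a^{(1)}x^{(1)}|\le2\bP|x^{(0)}|$ and $|a^{(l)}-1|\le\eps$, we obtain for all $l\ge0$
\begin{equation}
\big|x^{(l)}-S^{(l)}\big|\le R,\qquad
S^{(l)}=\sum_{\substack{1\le k<l\\ l-k\text{ odd}}}F^{(k)},\qquad
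R=|x^{(0)}|+2\bP|x^{(0)}|+2\eps x^*+\eps\bP x^* .
\label{eqn:conservation}
\end{equation}

Next, for any vector $g$ put
\begin{equation}
\mathcal E(g)=\|g\|^2-\|\bP g\|^2=\min_h\sum_{i,j}w_{ij}(h_i-g_j)^2,
\label{eqn:E}
\end{equation}
where the minimum is attained at $h=\bP g$. By Eq. (\ref{eqn:harmonic}),
\begin{displaymath}
\langle F^{(k)},g\rangle=\sum_{i,j}w_{ij}b_{ij}^{(k)}(\nabla x)_{ij}^{(k)}\big(g_j-(\bP g)_i\big)\le2\delta_k\,\mathcal E(g)^{1/2} .
\end{displaymath}
Since $\lambda^{4N}(1-\lambda^2)\le1/N$ on $[-1,1]$, duality gives
\begin{equation}
\|\bP^{2N}F^{(k)}\|\le2\delta_k/\sqrt N .
\label{eqn:flux}
\end{equation}

\textit{Dyadic times.} Let $N$ range over $1,2,4,\dots$, and let $\mathcal D_N=\sum_{N\le k<2N}\delta_k^2$. Choose $t_N\in[N,2N)$ with $N\delta_{t_N}^2\le\mathcal D_N$. For $l\in\{t_N-1,t_N\}$, Eq. (\ref{eqn:conservation}) gives
\begin{equation}
|x^{(l)}|\le\mathcal MR+\big|\bP^{2N}S^{(l)}\big|+\big|(\bI-\bP^{2N})x^{(l)}\big| .
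\label{eqn:split}
\end{equation}
By Eq. (\ref{eqn:flux}) and Cauchy--Schwarz, the second term has norm at most $2\sum_{N'\le N}(N'/N)^{1/2}\mathcal D_{N'}^{1/2}$, with $N'$ dyadic. By Young's convolution inequality, the squares of these bounds sum over $N$ to at most $C\mathcal D$.

For the third term, use $(1-\lambda^{2N})^2\le N(1-\lambda^2)$. Its squared norm is at most $N\mathcal E(x^{(l)})$. Take for $h$ in Eq. (\ref{eqn:E}) the other one of the two vectors $x^{(t_N-1)}$, $x^{(t_N)}$. This shows that $N\mathcal E(x^{(l)})\le N\delta_{t_N}^2\le\mathcal D_N$.

\textit{All times.} We have $t_1=1$, and the intervals $[t_N,t_N+3N]$ cover all $k\ge1$. On such an interval, Eq. (\ref{eqn:window1}) shows that $|x^{(k)}|$ exceeds $\max(|x^{(t_N-1)}|,|x^{(t_N)}|)$ by at most a vector that is independent of $k$ and has squared norm at most $C\mathcal D_N$.

Bound the supremum over $N$ of each of these three error terms by the square root of the sum of their squares. Lemma \ref{lem:stein} and Eq. (\ref{eqn:energy}) then give
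\begin{displaymath}
\|x^*\|\le C\|R\|+C\mathcal D^{1/2}\le C\|x^{(0)}\|+C\sqrt\eps\,\|x^*\| .
\end{displaymath}
For small $\eps_0$ the last term is absorbed on the left. The bound on $\mathcal D$ follows from Eq. (\ref{eqn:energy}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0>0$ and $C$ with the following property. On every finite connected graph with symmetric weights, if the symmetric tie factors have variation $\eps\le\eps_0$, then for all $k\ge l\ge0$ and all vectors $f$,
\begin{displaymath}
\big\|\bP_k\cdots\bP_{l+1}-\bP^{k-l}\big\|\le C\eps
\qquad\text{and}\qquad
\Big\|\sup_{m\ge l}|\bT_{m,l}f|\Big\|\le C\|f\| .
\end{displaymath}
\end{theorem}

\begin{proof}
The sequences $1,b^{(l+1)},b^{(l+2)},\dots$ again have variation at most $\eps$, so we may take $l=0$. The second inequality is Lemma \ref{lem:maximal}. For the first, let $\|x^{(0)}\|=1$ and fix a time $m$. If $m\le8$, the claim follows from $|(\bP_k-\bP)f|\le C\eps\bP|f|$.

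Suppose $m>8$. By Lemma \ref{lem:maximal} there is $t\in[m/4,m/2]$ with $m\delta_t^2\le C$. Then Eq. (\ref{eqn:window2}) gives $\|x^{(m)}-\bP^{m-t}x^{(t)}\|\le C\eps$.

It remains to compare $\bP^{m-t}x^{(t)}$ with $\bP^mx^{(0)}$. Let $\|g\|=1$, and put $\phi^{(k)}=\bP^{m-k}g$ for $k\le m$. Let $\beta=(b-1)1_{[1,t]}$, and set $x^{(k)}=0$ for $k<0$. By Eq. (\ref{eqn:harmonic}),
\begin{displaymath}
\big\langle\bP^{m-t}x^{(t)}-\bP^mx^{(0)},g\big\rangle=\sum_{k=1}^t\big\langle x^{(k)}-\bP x^{(k-1)},\phi^{(k)}\big\rangle=-B_\beta(x,\phi).
\end{displaymath}
We estimate the three terms of Eq. (\ref{eqn:three}). By Eq. (\ref{eqn:E}),
\begin{displaymath}
\sum_{i,j}w_{ij}\big((\nabla\phi)_{ji}^{(k+1)}\big)^2=\|\phi^{(k+1)}\|^2-\|\phi^{(k)}\|^2 .
\end{displaymath}
These quantities sum to at most $1$, so the first term is at most $\eps\mathcal D^{1/2}\le C\eps$ in absolute value.

For the other two terms, let
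\begin{displaymath}
\Phi=|\phi^{(0)}|+|\phi^{(1)}|+\sum_{k=0}^t\big|\phi^{(k+2)}-\phi^{(k)}\big| .
\end{displaymath}
Then $|\phi^{(k)}|\le\Phi$ for $0\le k\le t+2$. Also $\|\Phi\|\le C$, because $t+2\le3m/4$ and $\|\bP^r(\bI-\bP^2)\|\le2/r$ for $r\ge1$. The second term is bounded by $C\eps\sum_{i,j}w_{ij}(x_i^*+x_j^*)\Phi_j$. After summation by parts, the third term equals
\begin{displaymath}
\sum_{i,j}w_{ij}\sum_k\big(\beta_{ij}^{(k)}\phi_j^{(k)}-\beta_{ij}^{(k+2)}\phi_j^{(k+2)}\big)x_j^{(k)},
\end{displaymath}
which is bounded by $C\eps\langle\Phi,x^*\rangle$. Both bounds are at most $C\eps\|x^*\|\|\Phi\|\le C\eps$.
\end{proof}

We now restore the innate beliefs. Let $y^{(k)}$ solve Eq. (\ref{eqn:update}) with $b\equiv1$, so that $y$ is the trajectory studied in \cite{SGSR}.

\begin{theorem}\label{thm:stubborn}
Suppose $\eps\le\eps_0$, and $\sigma d_i\le s_i\le\Gamma\sigma d_i$ for all $i$, where $\sigma\ge0$ and $\Gamma\ge1$. Let $x$ solve Eq. (\ref{eqn:update}), with $x^{(0)}=y^{(0)}=x^+$. Then for every positive sequence $\rho^{(k)}$,
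\begin{displaymath}
\sup_k\|x^{(k)}-y^{(k)}\|\le C\,\Gamma^3\eps\,\min_{c\in\mathbb R}\|x^+-c\one\| .
\end{displaymath}
\end{theorem}

\begin{proof}
Both trajectories are linear in $x^+$ and preserve constants. So it suffices to prove the bound $C\Gamma^3\eps$ when $\|x^+\|=1$. Let $\tilde\kappa^{(k)}$ be the value of $\kappa^{(k)}$ for $b\equiv1$, and let $\alpha_k=\sigma/(2\sigma+2\rho^{(k)})$. Directly from the definitions,
\begin{displaymath}
\alpha_k\le\kappa^{(k)},\tilde\kappa^{(k)}\le4\Gamma\alpha_k,\qquad|\kappa^{(k)}-\tilde\kappa^{(k)}|\le4\Gamma\eps\alpha_k .
\end{displaymath}
Induction gives $\|y^{(k)}\|\le4\Gamma$. Put $\omega_{k,l}=\prod_{l<m\le k}(1-\alpha_m)$. By telescoping, $\sum_{l=1}^k\alpha_l\omega_{k,l}\le1$.

Write $y^{(k)}=(1-\alpha_k)\bP y^{(k-1)}+g^{(k)}$, where $\|g^{(k)}\|\le C\Gamma^2\alpha_k$. Define an intermediate trajectory by $v^{(0)}=x^+$ and $v^{(k)}=(1-\alpha_k)\bP_kv^{(k-1)}+g^{(k)}$. The vector $e^{(k)}=\bP_kv^{(k-1)}-\bP y^{(k-1)}$ satisfies
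\begin{displaymath}
e^{(k)}=\omega_{k-1,0}(\bT_{k,0}-\bP^k)x^++\sum_{l=1}^{k-1}\omega_{k-1,l}(\bT_{k,l}-\bP^{k-l})g^{(l)} .
\end{displaymath}
By Theorem \ref{thm:main}, $\|v^{(k)}-y^{(k)}\|\le\|e^{(k)}\|\le C\Gamma^2\eps$. Moreover,
\begin{displaymath}
v^{(k)}-x^{(k)}=(1-\kappa^{(k)})\bP_k\big(v^{(k-1)}-x^{(k-1)}\big)+(\kappa^{(k)}-\alpha_k)e^{(k)}+(\kappa^{(k)}-\tilde\kappa^{(k)})\big(\bP y^{(k-1)}-x^+\big).
\end{displaymath}
The last two terms have norm at most $C\Gamma^3\eps\alpha_k$. The product of the matrices $\mathrm{diag}(1-\kappa^{(m)})\bP_m$ over $l<m\le k$ is nonnegative and entrywise at most $\omega_{k,l}\bT_{k,l}$. Its norm is therefore at most $C\omega_{k,l}$. Summing over $l$ gives $\|v^{(k)}-x^{(k)}\|\le C\Gamma^3\eps$.
\end{proof}

Under these hypotheses, a single pressure coefficient predicts opinions to root mean square accuracy $O(\Gamma^3\eps)$, with agents weighted by degree. This holds in the transient regime as well as in the limit, however large the network.

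\section{Convergence Rate}\label{sec:rate}
Consider pure averaging on a connected graph that is not bipartite. A fixed power of $\bP$ has positive entries. If the tie factors stay between two positive constants, products of that many $\bP_k$ therefore shrink the range of opinions by a fixed factor. Opinions converge to a consensus
\begin{displaymath}
x^{(\infty)}=\Big(\sum_i\theta_ix_i^{(0)}\Big)\one ,
\end{displaymath}
where $\theta$ is a probability vector. We call $\theta_i$ the \textit{influence} of Agent $i$. In the static model $\theta=\pi$. Let $\gamma>0$ be one minus the largest modulus of an eigenvalue of $\bP$ on the orthogonal complement of $\one$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $\eps_1>0$ such that, for pure averaging on a connected non-bipartite graph with $\eps\le\eps_1$,
\begin{displaymath}
\|x^{(k)}-x^{(\infty)}\|\le C\,2^{-\gamma k/2}\min_c\|x^{(0)}-c\one\|
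\qquad\text{and}\qquad
\sum_i\frac{(\theta_i-\pi_i)^2}{\pi_i}\le C\eps^2 .
\end{displaymath}
In particular, $\theta_i\le\pi_i+C\eps\sqrt{\pi_i}$ for every agent.
\end{theorem}

\begin{proof}
Let $r_k=\min_c\|x^{(k)}-c\one\|$ and $m=\lceil1/\gamma\rceil\le2/\gamma$. All the matrices fix $\one$. Theorem \ref{thm:main} gives $r_{k+m}\le(e^{-1}+C\eps)r_k$, which is at most $r_k/2$ for small $\eps_1$. It also gives $\|x^{(l)}-c\one\|\le C\|x^{(k)}-c\one\|$ for all $c$ and all $k\le l\le\infty$. These two facts prove the first inequality.

Letting $k\to\infty$ in Theorem \ref{thm:main} gives $|\sum_i(\theta_i-\pi_i)f_i|\le C\eps(\sum_i\pi_if_i^2)^{1/2}$ for all $f$. Take $f_i=(\theta_i-\pi_i)/\pi_i$.
\end{proof}

Suppose the initial opinions are independent unbiased estimates of a common quantity, each with variance $v$. The variance of the consensus is then
\begin{displaymath}
v\sum_i\theta_i^2\le(1+C\eps^2)\,v\max_i\pi_i .
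\end{displaymath}
On a regular graph this is within a factor $1+C\eps^2$ of the variance $v/n$ of the sample mean.

For comparison, suppose the factors are nondecreasing and at most $M$. Then $\langle a^{(k)},x^{(k)}\rangle$ is nondecreasing whenever $x^{(0)}\ge0$, which gives the elementary bound $\theta_i\ge\pi_i/M$ (compare Remark 1.9 of \cite{DHZ}). That bound allows one agent to hold a share $1-1/M$ of the consensus for every $n$. Theorem \ref{thm:rate} excludes this when $M\le1+\eps_1$ and $\max_i\pi_i\to0$.

\section{Cost of Large Increases}\label{sec:large}
The smallness of $\eps$ is necessary. The following construction uses a moving wave of conductances, an idea taken from the examples in \cite{ABGK}. We add a second family of ties, which brings a walker back to the wave after it falls behind.

\begin{theorem}\label{thm:dictator}
For every $\eta>0$ there is an $M$ with the following property. There are arbitrarily large connected non-bipartite simple graphs, with unit weights and degrees at most $M$, and tie factors on them that each rise at most once, to a value at most $M$, such that under pure averaging one agent has influence at least $1-\eta$.
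\end{theorem}

\begin{proof}
Fix a large odd integer $K$ and any integer $H\ge1$.

\textit{The graph.} We begin with an infinite graph. For integers $h\le H$ and $c$, the \textit{cell} $(h,c)$ contains one agent for each word of length $H-h$ over $K$ letters. We call $h$ the depth and $c$ the column. There are three kinds of ties.
\begin{itemize}
\item \textit{Forward ties} join $(h,c)$ to $(h+1,c+1)$ for $h<H$, and join $(H,c)$ to $(H,c+1)$.
\item \textit{Return ties} join $(h,c)$ to $(h-1,c+2)$.
\item \textit{Cycle ties} form one cycle through the $K^H$ agents of the cell $(0,0)$.
\end{itemize}
Two agents in joined cells are tied when one word is a prefix of the other. An agent thus has $K$ neighbors in each joined cell of smaller depth, and one neighbor in each other joined cell. Degrees are at most $2K+4$.

\textit{A walk.} Start a walk at any agent of $(0,0)$ and run it for $2H$ steps, choosing ties in proportion to their weights. For the step from time $t$ to time $t+1$, a forward tie between columns $c$ and $c+1$ has weight $K^4$ if $c\ge t$, and weight $1$ otherwise. Return ties have weight $K^2$ and cycle ties have weight $1$.

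When the walk is in $(h,c)$ at time $t$, let $u=c-t$. Call the next step \textit{good} if it is of the following kind.
\begin{itemize}
\item For $u>0$: it goes to $(h-1,c-1)$. These ties have total weight $K^5$, and the others at most $3K^4$.
\item For $u=0$: it follows the forward tie to column $c+1$. This tie has weight $K^4$, and the others at most $2K^3$.
\item For $u<0$: it goes to $(h-1,c+2)$. These ties have total weight $K^3$, and the others at most $2K^2$.
\end{itemize}
Given the past, each step is bad with probability at most $3/K$. Let $\mathcal G$ be the event that, for every $1\le t\le2H$, at most $t/16$ of the first $t$ steps are bad and at most $t/16$ of the last $t$ steps are bad. Its complement has probability at most $2\sum_{t\ge1}2^t(3/K)^{t/16}$. This is below $\eta/2$ for large $K$, uniformly in $H$.

Consider the nonnegative quantity
\begin{displaymath}
\Psi=H-h+4\max(u,0)+2\max(-u,0),
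\end{displaymath}
which starts at $H$. A good step lowers $\Psi$ by at least $1$, unless $\Psi=0$, in which case it stays $0$. Any step raises $\Psi$ by at most $7$. On $\mathcal G$, an initial or final run of $t$ steps that contains no good step from $\Psi=0$ therefore lowers $\Psi$ by at least $t/2$.

Applied to initial runs, this shows that $\Psi$ reaches $0$ by time $2H$. Applied to the run after the last zero, it shows that the last zero occurs at time $2H$. So on $\mathcal G$ the walk ends at the unique agent $o$ of the cell $(H,2H)$.

On $\mathcal G$, we have $h\ge t/2$ up to the first zero of $\Psi$. After it we have $\Psi\le7H/8$, so $h\ge H/8\ge t/16$. Since $|c|\le2t$, the walk stays in the cells with $0\le h\le H$ and $|c|\le32h$.

Restrict the graph to these cells, and let $G$ be the connected component containing the cell $(0,0)$. It is finite, has at least $K^H$ agents and contains an odd cycle. Deleting ties can only raise the probability of a path that avoids them. Hence the walk on $G$ also ends at $o$ with probability at least $1-\eta/2$.

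\textit{The opinions.} For $1\le k\le2H$, let $b^{(k)}$ be the weights used by the walk at time $t=2H-k$. For $k>2H$, keep the factors $b^{(2H)}$, except that the cycle ties rise to $K^5$. Each factor rises at most once, to at most $M=K^5$.

The matrix $\bT_{2H,0}$ is the transition matrix of the walk over its $2H$ steps. Thus $\theta$ is the final law of the walk when it starts from the stationary distribution of the weights $b^{(2H+1)}$. For those weights, the agents of $(0,0)$ have total degree at least $2K^{H+5}$. All other agents together have total degree at most
\begin{displaymath}
\sum_{h\ge1}(64h+1)K^{H-h}(2K+4)K^4\le CK^{H+4} .
\end{displaymath}
Therefore $\theta_o\ge(1-C/K)(1-\eta/2)\ge1-\eta$ for large $K$.
\end{proof}

Call $M\ge1$ \textit{safe} if $\max_i\theta_i\to0$ along every sequence of connected non-bipartite graphs with $\max_i\pi_i\to0$, for all nondecreasing tie factors bounded by $M$. Theorems \ref{thm:rate} and \ref{thm:dictator} give a threshold that does not depend on the network.

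\begin{corollary}
The supremum $M^*$ of the safe factors satisfies $1<M^*<\infty$. \hfill\qed
\end{corollary}

\section{Random Walk Analysis}\label{sec:walk}
Now let $G$ be infinite, connected and locally finite, and read the maximum in Eq. (\ref{eqn:variation}) as a supremum. Consider the walk whose $k$th step is taken according to $\bP_k$, with tie factors fixed in advance. Conjecture 7.1 of \cite{ABGK} asserts, among other things, that this walk is transient if its conductances decrease and stay above those of a transient network. The transience theorem of \cite{DHMP} concerns increasing conductances. The next result covers both directions when the variation is small.

\begin{theorem}\label{thm:transient}
There is an absolute constant $\eps_2>0$ with the following property. Suppose that $(\bP^k)_{ij}\le A\,d_j\,k^{-\nu/2}$ for all $i,j$ and all $k\ge1$, where $A<\infty$ and $\nu>2$. If $\eps\le\eps_2$, then from any starting vertex the walk almost surely visits each vertex only finitely often.
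\end{theorem}

\begin{proof}
We may assume $\nu\le3$. Each computation below involves finitely many steps and finitely supported vectors, so it can be carried out on a large finite subgraph.

Let $N$ be a power of $2$. The transition matrix from time $N$ to time $2N$ is $\bP_{N+1}\cdots\bP_{2N}$. This is the averaging product for the reversed factors $1,b^{(2N)},\dots,b^{(N+1)}$, whose variation is at most $2\eps$.

Write the probability of being at $i$ at time $k$ as $d_ih_i^{(k)}$. The hypothesis gives $\|\bP^Nh^{(N)}\|^2\le AN^{-\nu/2}$. Taking adjoints in Theorem \ref{thm:main}, we obtain for small $\eps_2$
\begin{displaymath}
\|h^{(2N)}\|\le A^{1/2}N^{-\nu/4}+\tfrac14\|h^{(N)}\| .
\end{displaymath}
Hence $\|h^{(N)}\|=O(N^{-\nu/4})$.

Fix a vertex $o$. Let $u_i$ be the probability that the walk, placed at $i$ at time $N$, visits $o$ during $[N,2N]$. Give $o$ a loop of weight $W$ and constant tie factor $1$, in place of any loop it had. Run pure averaging with the reversed factors, starting from the indicator $x^{(0)}$ of $o$. As $W\to\infty$ the vertex $o$ becomes absorbing, so $x^{(N)}\to u$.

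The vector $x^{(1)}$ minimizes the stress at the first step. Comparing it with the choice $x^{(0)}$ gives
\begin{displaymath}
\delta_1^2\le C\sum_{i,j}w_{ij}\big(x_i^{(0)}-x_j^{(0)}\big)^2\le Cd_o,
\end{displaymath}
where $d_o$ is the original degree of $o$. We also have $\sum_{i\ne o}d_i(x_i^{(1)})^2\le\sum_{i\ne o}d_ix_i^{(1)}\le Cd_o$. Neither bound depends on $W$. By Eq. (\ref{eqn:window1}) with $t=1$, it follows that $\|u\|^2\le CNd_o$ in the original norm.

The probability of a visit to $o$ during $[N,2N]$ is therefore $\langle h^{(N)},u\rangle=O(N^{1/2-\nu/4})$. This is summable over powers of $2$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

Simple random walk on $\mathbb Z^\nu$, $\nu\ge3$, satisfies the hypothesis. So the walk on these lattices is transient for all deterministic decreasing conductances with values in $[1,1+\eps_2/2]$.

\section{Conclusion}\label{sec:conclusion}
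We have studied peer pressure that changes separately on each tie. When the variation on each tie is below an absolute constant, no choice of timing can move the averaging operator far from the static one, on any finite undirected graph. For agents whose stubbornness is comparable to their degree, the same holds for the increasing-pressure model of \cite{SGSR}. When the variation is a large constant, well-timed increases can make one agent a dictator.

Several questions remain. We have not computed $\eps_0$, and our arguments do not locate the critical factor $M^*$. We do not know whether the bound $\theta_i\le C\sqrt{\pi_i}$ improves, on all graphs, to a power of $\pi_i$ that tends to $1$ as $\eps\to0$. Our estimate also does not decide recurrence on $\mathbb Z^2$ under decreasing conductances of small contrast. Finally, it would be useful to replace total variation by $p$-variation for some $p>1$, which would allow many small fluctuations on each tie.

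\end{document}
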